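\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title[The smoothness needed for verification]{The smoothness needed for verification without viscosity comparison: obstacle problems and Dynkin games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Viscosity solutions, non-smooth verification, comparison principle, Dynkin games, non-uniqueness in law}
\subjclass[2020]{Primary 60G40, 35D40; Secondary 60H30, 35K65, 35R35}

\begin{abstract}
We consider Dynkin games with bounded, uniformly continuous data and a possibly degenerate volatility of class $C^\alpha$ in space. For $\alpha,\theta\in(0,1)$, we show that a $C^{1,\theta}$ viscosity solution of the double obstacle problem is guaranteed to be the value of the game, for every choice of weak solutions, if and only if $2\alpha+\theta>1$. For $2\alpha+\theta<1$ the failure can be total. In a dimension depending on $\alpha$ (nine, if $\alpha<1/3$), we construct a linear operator $L$ and one $C^{1,\theta}$ function which is a viscosity solution of $w_t+Lw=f$ for every continuous $f$ with $|f|\le1$. This gives a single obstacle problem with $C^{1,\theta}$ data in which every closed set containing the terminal slice is the lower contact set of a solution with smooth fit.
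\end{abstract}

\maketitle

\section{Introduction}

In \cite{BS}, Bayraktar and S\^{\i}rbu solve a Dynkin game for a diffusion whose coefficients are only continuous, and which need not be unique in law. Their main hypothesis is viscosity comparison. Under it, the viscosity solution of the double obstacle problem is the value of the game, and the players should stop on its contact sets. No smoothness is required. At the other extreme, a $C^{1,2}$ solution is verified by It\^o's formula, and no comparison is required.

This note asks how much of the conclusion of \cite{BS} survives without comparison when the solution is $C^{1,\theta}$ in space. This is the natural class for obstacle problems, where one expects smooth fit but not continuous second derivatives. If the volatility is $C^\alpha$, the answer changes at the line
$$2\alpha+\theta=1.$$
The main contribution is \emph{an example below this line in which the viscosity solution says nothing about where to stop}. One function solves a linear equation for all right-hand sides of size at most one (Theorem \ref{example}). As a result, any closed set is a stopping region, and verification fails from every starting point (Theorem \ref{game}). The second contribution shows that \emph{the exponents in the example cannot be improved}: above the line, a $C^{1,\theta}$ solution is always the value, and its existence implies comparison (Theorem \ref{positive}).

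The closest earlier work falls into two groups.

1. \emph{Trading regularity of the coefficients for regularity of the solution.} Doubling of variables gives comparison with a Lipschitz solution if $\alpha>1/2$. For $\alpha\le1/2$ it gives comparison with a $C^{1,\theta}$ solution if
$$\theta>\frac{1-2\alpha}{1-\alpha};$$
see Crandall, Ishii and Lions \cite[Section 5.A]{CIL}, where stationary equations are treated, and also \cite{IL}. This is the best condition we know of for arbitrarily degenerate operators. For linear operators with obstacles we replace it by the optimal condition $\theta>1-2\alpha$. Gozzi and Russo \cite{GR} verify solutions which are only $C^1$ in space, but which are assumed to be limits of classical solutions.

2. \emph{Counterexamples.} In Girsanov's example \cite{Gi}, uniqueness in law is lost at an isolated zero of the volatility. A routine variation of it defeats verification at that zero when $2\alpha+\theta=1$; see Section \ref{single}. Nadirashvili \cite{Nad} and Safonov \cite{Saf} obtain non-uniqueness for uniformly elliptic operators with discontinuous coefficients. Whether a viscosity solution determines the right-hand side of its equation is an old question, raised for first order equations in \cite[Remark 2.5]{CIL}; positive results are in \cite{Ev,Fr}. Tran and Yu \cite{TY} recently answered it negatively, with a non-convex Hamiltonian and a nowhere differentiable function. In our example the operator is linear and of second order, and the function is continuously differentiable. We know of no earlier linear example with continuous coefficients.

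Our construction superposes oscillations on infinitely many scales. The idea of passing an ambiguity from fine scales to coarse ones is present in \cite{Nad,Saf}. The use of fast oscillations with phases adapted to the coarser field comes from convex integration \cite{Nash,DS}. The new ingredient is the identity in Lemma \ref{cell}, which passes the drift from one scale to the next without loss. The new ingredient in the positive result is a bound on the number of oscillations of the gradient along the diffusion, in the proof of Lemma \ref{super}.

\section{The set-up and main results}

Fix $T>0$ and $\alpha,\theta\in(0,1)$. For $(s,x)\in[0,T]\times\R^d$ consider
\begin{equation}\label{sde}
dX_t=b(t,X_t)\,dt+\sigma(t,X_t)\,dW_t,\quad s\le t\le T,\qquad X_s=x,
\end{equation}
where $W$ is a $d'$-dimensional Brownian motion, and put $Lv=b\cdot v_x+\frac12\Tr(\sigma\sigma^Tv_{xx})$. We are given obstacles $l\le u$ and a terminal pay-off $g$ with $l(T,\cdot)\le g\le u(T,\cdot)$. Throughout, \emph{$b,\sigma,l,u,g$ are bounded and uniformly continuous}. We write $\sigma\in C^\alpha$ if $\sigma$ is $\alpha$-H\"older in $x$, uniformly in $t$. We write $v\in C^{1,\theta}$ if $v$ and $v_x$ are bounded and uniformly continuous on $[0,T]\times\R^d$, and $v_x$ is $\theta$-H\"older in $x$, uniformly in $t$.

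As in \cite{BS}, a \emph{selection} is a choice of one weak solution of \eqref{sde} for each $(s,x)$, with a filtration satisfying the usual conditions. It need not be Markov. For stopping times $\tau$ (of the maximizer) and $\rho$ (of the minimizer) with values in $[s,T]$, the pay-off is
$$J(s,x,\tau,\rho)=\E\big[1_{\{\tau<\rho\}}l(\tau,X_\tau)+1_{\{\rho\le\tau,\,\rho<T\}}u(\rho,X_\rho)+1_{\{\tau=\rho=T\}}g(X_T)\big].$$
The lower and upper values are $v_*=\sup_\tau\inf_\rho J$ and $v^*=\inf_\rho\sup_\tau J$. The associated equation is
\begin{equation}\label{pde}
\max\{v-u,\min\{-v_t-Lv,\,v-l\}\}=0\ \text{ on }[0,T)\times\R^d,\qquad v(T,\cdot)=g.
\end{equation}
Viscosity inequalities are tested at extrema relative to $[0,T)\times\R^d$. Sub-solutions are bounded, upper semi-continuous and at most $g$ at time $T$. Super-solutions are defined symmetrically. \emph{Comparison} means that every sub-solution lies below every super-solution.

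The class $\V^+$ of stochastic super-solutions consists of the bounded continuous $v\ge l$ with $v(T,\cdot)\ge g$ and the following property: along each selected solution, $v(t,X_t)$ is a super-martingale from any stopping time until the next visit to $\{v\ge u\}$. The class $\V^-$ is symmetric. We use two results of \cite{BS}. First, by its Lemma 2.2,
\begin{equation}\label{sandwich}
v^-:=\sup\V^-\le v_*\le v^*\le v^+:=\inf\V^+.
\end{equation}
Second, by its Theorem 2.2, comparison implies that \eqref{pde} has a unique continuous solution $v$, that $v_*=v=v^*$, and that the hitting times of $\{v=l\}$ and $\{v=u\}$ are optimal.

\subsection{Failure of verification below the critical line}

\begin{Theorem}\label{example}
Assume $2\alpha+\theta<1$. Let $p>(1-\alpha)/(1-2\alpha)$ be an integer, and take $d=4p+1$, $d'=1$ and $b=0$. There exist a bounded, time-independent, nowhere vanishing $\sigma\in C^\alpha$ and a function $w\in C^{1,\theta}$ such that, for \emph{every} continuous $f:[0,T]\times\R^d\to[-1,1]$:
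\begin{enumerate}
\item $w$ is a viscosity solution of $-w_t-Lw+f=0$ on $[0,T)\times\R^d$;
\item for each $(s,x)$, equation \eqref{sde} has a weak solution for which
$$w(t,X_t)-\int_s^tf(r,X_r)\,dr,\qquad s\le t\le T,$$
is a martingale.
\end{enumerate}
\end{Theorem}

Always $p\ge2$, and $p=2$ is allowed when $\alpha<1/3$. Before the proof we give the consequence for games.

\begin{Theorem}\label{game}
With $\sigma$ and $w$ from Theorem \ref{example}, let
$$l=w-\tfrac12(T-t),\qquad u=w+\tfrac12(T-t),\qquad g=w(T,\cdot).$$
\begin{enumerate}
\item Let $A\subset[0,T]\times\R^d$ be any closed set containing $\{T\}\times\R^d$. Then \eqref{pde} has a viscosity solution $v_A\in C^{1,\theta}$ with $\{v_A=l\}=A$ and $v_A<u$ for $t<T$. The difference $v_A-l$ is smooth and vanishes to infinite order on $A$.
\item For each such $A$ there is a selection for which $v^-=v_*=v_A=v^*=v^+$.
\item There is a selection for which the value differs from every $v_A$ at every point of $[0,T)\times\R^d$, and the maximizer's only optimal stopping time is $T$.
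\end{enumerate}
\end{Theorem}

\begin{proof}
Take countably many non-negative bump functions, supported off $A$, whose positivity sets cover $\R^{1+d}\setminus A$. Summing them with small enough weights gives a smooth $\psi\ge0$ with bounded derivatives, which has zero set $A$, is flat on $A$, and satisfies $|\psi_t|+|L\psi|\le\frac12$. Put $v_A=l+\psi$. Since $\psi(T,\cdot)=0$, we have $\psi\le\frac12(T-t)$, so $v_A<u$ for $t<T$.

Apply Theorem \ref{example} with $f=-\frac12-\psi_t-L\psi$. By its first part, $v_A$ is a viscosity solution of $-v_t-Lv=0$. It lies between the obstacles, so it solves \eqref{pde}. By the second part, there is a selection along which $v_A(t,X_t)$ is a martingale. Then $v_A\in\V^+\cap\V^-$, and \eqref{sandwich} gives (2).

For (3), use $f=\frac12$. Now $u(t,X_t)$ is a martingale, and therefore
$$J(s,x,\tau,\rho)=u(s,x)-\E[(T-\tau)1_{\{\tau<\rho\}}].$$
The value is $u$, and $\inf_\rho J=u(s,x)-\E[T-\tau]$.
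\end{proof}

\begin{Remark}
Apart from comparison, all hypotheses of \cite[Theorem 2.2]{BS} hold here. Uniqueness fails inside every open set, because $w+\psi$ solves $-v_t-Lv=0$ for every $\psi\in C_c^\infty$ which is small in $C^2$. Taking $f=\pm1$ shows that the law of $X_t$ is non-unique for every $(s,x)$ and every $t>s$.
\end{Remark}

The proof of Theorem \ref{example} uses one periodic pattern on all scales. Let $\T=\R/2\pi\mathbb Z$. Write points of $\T^5$ as $\xi=(\xi_0,\xi')$, with $\xi'=(\xi^1,\xi^2)\in\T^2\times\T^2$. Cover $\T$ by two open arcs $I_1,I_2$, each of length less than $2\pi$. Call a smooth map $G$ on $\T^5$ \emph{admissible} if, for $i=1,2$,
$$\partial_{\xi^i}G=0\quad\text{whenever }\xi_0\notin I_i.$$
All derivatives of $\partial_{\xi^i}G$ then vanish there as well. Smooth functions of admissible maps are admissible. We denote by $\mathbb S^1$ the unit circle in $\R^2$.

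\begin{Lemma}\label{cell}
There are admissible maps $\Phi:\T^5\to\R$, $\Omega:\T^5\to\mathbb S^1$ and $Z:\T^5\to\R^{4\times2}$ such that
\begin{equation}\label{identity}
\tfrac12\Phi_{\xi'\xi'}Z\omega\cdot Z\omega=\omega_1^2-\Omega_1^2\qquad\text{on }\T^5,\text{ for all }\omega\in\mathbb S^1.
\end{equation}
\end{Lemma}

\begin{proof}
On $\T^2$ let $\phi(y)=\cos y_1+\cos y_2+10^{-3}\sin2y_1\sin2y_2$. Put $h_i=\phi_{ii}$ and $M=\max(|h_1|,|h_2|)$, so that $M\le3/2$. If $M\le\frac12$, then $|\cos y_i|<1/\sqrt2$ for both $i$, and hence
$$\phi_{12}=4\cdot10^{-3}\cos2y_1\cos2y_2>0.$$
Let $P_0=(e^{h_1},e^{h_2})$ and $Q_0=(e^{-h_1},-e^{-h_2})$. Where $h_1+h_2\ge0$,
$$D^2\phi\,P_0\cdot P_0\ge M(e^{2M}-1)+2\phi_{12}e^{h_1+h_2}>0.$$
Indeed, for $M\le\frac12$ the second term is positive. For $M>\frac12$ the first term exceeds $\frac12$ and the second is at least $-8\cdot10^{-3}e^3>-\frac12$. In the same way, $D^2\phi\,Q_0\cdot Q_0<0$ where $h_1+h_2\le0$. After multiplying $P_0$ and $Q_0$ by cut-offs, we may assume that
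$$D^2\phi\,P_0\cdot P_0\ge0\ge D^2\phi\,Q_0\cdot Q_0\quad\text{on }\T^2,$$
and that the two quantities have no common zero.

Let $\chi_1+\chi_2=1$ be a smooth partition of unity subordinate to $I_1,I_2$. Let $\tilde\chi_i\in C_c^\infty(I_i)$ equal one on the support of $\chi_i$. Define
$$\Phi=2\sum_{i=1}^2\chi_i(\xi_0)\phi(\xi^i),\qquad H=\tfrac12\Phi_{\xi'\xi'},\qquad P=\big(\tilde\chi_i(\xi_0)P_0(\xi^i)\big)_{i=1,2},$$
and define $Q$ from $Q_0$ likewise. These maps are admissible. The functions $a_+=HP\cdot P$ and $a_-=-HQ\cdot Q$ are non-negative, and $a_++a_-\ge4c$ for some $c>0$.

Choose a smooth $\vartheta$ equal to $0$ on $(-\infty,2c]$ and to $\pi/2$ on $[3c,\infty)$. Choose a smooth $\varrho$ with values in $[0,1]$, equal to $0$ on $(-\infty,c]$ and to $1$ on $[2c,\infty)$. Set
$$\Omega=(\cos\vartheta(a_+),\sin\vartheta(a_+)),\qquad \tilde Q=Q-\frac{\varrho(a_+)}{a_+}(HP\cdot Q)P.$$
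Then
$$\tilde a_-:=-H\tilde Q\cdot\tilde Q=a_-+\frac{2\varrho(a_+)-\varrho(a_+)^2}{a_+}(HP\cdot Q)^2\ge a_-.$$
Where $\Omega_2\ne0$ we have $a_+>2c$ and $HP\cdot\tilde Q=0$. Where $\Omega_1\ne0$ we have $\tilde a_->c$. Hence
$$Z\omega=\omega_1\frac{\Omega_2}{\sqrt{a_+}}P+\omega_2\frac{\Omega_1}{\sqrt{\tilde a_-}}\tilde Q$$
defines an admissible map, and $HZ\omega\cdot Z\omega=\omega_1^2\Omega_2^2-\omega_2^2\Omega_1^2=\omega_1^2-\Omega_1^2$.
\end{proof}

Below, the input $\omega$ on each scale is the output $\Omega$ of the next finer scale. The right-hand sides of \eqref{identity} then telescope. What remains is the input on the finest scale, which we may choose freely and whose effect on $\sigma$ tends to zero.

\medskip
\noindent\emph{Proof of Theorem \ref{example}.}

\noindent{\bf Step 1.} \emph{The construction.} Choose $\beta>\alpha$ with $2\beta+\theta<1$ and $p(1-2\beta)>1-\beta$. Put
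$$\lambda_n=2^{n^2},\qquad\eta_n=\lambda_n^{-\beta},\qquad\mu_n=\lambda_n\eta_n,\qquad\nu_n=n^{-2}\mu_n.$$
Since $\eta_m\mu_{m+1}=2^{(1-2\beta)m^2+(1-\beta)(2m+1)}$, we have
\begin{equation}\label{delta}
\delta_n:=\frac1{\eta_n\nu_n}\sum_{m=1}^{n-p}\eta_m\mu_{m+1}\le Cn^2\,2^{-2n[p(1-2\beta)-(1-\beta)]}.
\end{equation}
Thus $\delta_n$ decays exponentially. From now on all indices are at least $n_0$, a large integer. Constants, including those in $O(\cdot)$, do not depend on $n_0$, on the indices, or on the point.

Split $x\in\R^d$ into a scalar $x_0$ and $p$ blocks in $\R^4$, labelled modulo $p$. Let $x^{(n)}$ be the block with label $n$, let $E_n:\R^4\to\R^d$ be the inclusion of that block, and let $e_0$ be the unit vector in the direction $x_0$. Choose smooth $k_i:\T\to\R$ with $k_i'=1$ on $I_i$, and let $\mathbf k=\operatorname{diag}(k_1,k_1,k_2,k_2)$. Define functions of $x$ by
\begin{gather*}
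\Theta_n=\Big(\nu_nx_0,\ \lambda_n\big[x^{(n)}-\nu_n^{-1}\mathbf k(\nu_nx_0)B_n\big]\Big),\\
B_n=\sum_{\substack{n_0\le m\le n-p\\ m\equiv n\ (\mathrm{mod}\ p)}}\eta_m\zeta_m,\qquad\zeta_m=Z(\Theta_m)\,\Omega(\Theta_{m+1}).
\end{gather*}
This is a valid recursion, because $B_n$ involves only $\Theta_m$ with $m\le n-p+1<n$. The functions $\zeta_n$ and $B_n$ are uniformly bounded. The term containing $B_n$ will cancel the motion of $x^{(n)}$ due to the coarser scales. For $N\ge n_0$ and $\omega\in\mathbb S^1$, set
$$U_N=\sum_{n=n_0}^N\mu_n^{-2}\Phi(\Theta_n),\qquad S_N^\omega=e_0+\sum_{n=n_0}^{N-1}\eta_nE_n\zeta_n+\eta_NE_NZ(\Theta_N)\omega.$$

\noindent{\bf Step 2.} \emph{Regularity.} We show by induction that
\begin{equation}\label{full}
|D^jB_n|\le\nu_n\lambda_n^{j-1},\qquad j=1,2.
\end{equation}
By the formula for $\Theta_n$, this bound implies $|D^j\Theta_n|\le C\lambda_n^j$. If it holds for all indices below $n$, then $|D^j\zeta_m|\le C\lambda_{m+1}^j$ for $m\le n-p$. For these $m$ we have $\lambda_{m+1}\le\mu_{m+1}/\eta_n$, so
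$$|D^jB_n|\le C\lambda_n^{j-1}\sum_{m\le n-p}\eta_m\lambda_{m+1}\le C\delta_n\nu_n\lambda_n^{j-1}.$$
This proves \eqref{full} when $n_0$ is large. Interpolation now gives
$$\|\eta_n\zeta_n\|_{C^\alpha}\le C\lambda_n^{-\beta}\lambda_{n+1}^\alpha,\qquad\|\mu_n^{-2}\Phi(\Theta_n)\|_{C^{1,\theta}}\le C\lambda_n^{2\beta+\theta-1}.$$
Both bounds are summable. Therefore $U_N$ converges in $C^{1,\theta}$, and $S_N^\omega$ converges uniformly to
$$S=e_0+\sum_{n\ge n_0}\eta_nE_n\zeta_n\in C^\alpha,$$
which does not depend on $\omega$.

\smallskip
\noindent{\bf Step 3.} \emph{Derivatives along the volatility.} Fix $N$, $\omega$ and a point $x$. Let $\partial$ be the derivative in the direction of the \emph{constant} vector $\bar S=S_N^\omega(x)$. Everything in this step is evaluated at $x$. Write $\hat\zeta_n=\zeta_n$ for $n<N$ and $\hat\zeta_N=Z(\Theta_N)\omega$. We show by induction on $n\le N$ that
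\begin{equation}\label{along}
|\partial^jB_n|\le n^{-2}\eta_n\nu_n\mu_n^{j-1},\qquad j=1,2.
\end{equation}

We first draw the consequences of \eqref{along} for one index $n$. Write $\Theta_n=(\Theta_n^0,\Theta_n^1,\Theta_n^2)$, in accordance with $(\xi_0,\xi^1,\xi^2)$. Since $\partial x_0=1$, we have $\partial\Theta_n^0=n^{-2}\mu_n$ and $\partial^2\Theta_n^0=0$. Also,
$$\bar S^{(n)}-B_n=\eta_n\hat\zeta_n+O(\eta_{n+p})=\eta_n\big(\hat\zeta_n+O(n^{-2})\big).$$
If $\nu_nx_0\in I_i$, then $k_i'=1$ and $k_i''=0$ at this point, and so
\begin{align*}
\partial\Theta_n^i&=\lambda_n\big[\bar S^{(n)}-B_n-\nu_n^{-1}k_i\,\partial B_n\big]^i=\mu_n\big(\hat\zeta_n^i+O(n^{-2})\big),\\
\partial^2\Theta_n^i&=-\lambda_n\big[2\,\partial B_n+\nu_n^{-1}k_i\,\partial^2B_n\big]^i=O(n^{-2}\mu_n^2).
\end{align*}
If $\nu_nx_0\notin I_i$, the derivatives of $\Theta_n^i$ do not enter the chain rule for an admissible map. Hence, when $G$ is $\Phi$ or an entry of $Z$ or $\Omega$,
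\begin{equation}\label{chain}
\partial[G(\Theta_n)]=O(\mu_n),\qquad\partial^2[G(\Theta_n)]=\mu_n^2\big(G_{\xi'\xi'}(\Theta_n)\hat\zeta_n\cdot\hat\zeta_n+O(n^{-2})\big).
\end{equation}

Now suppose \eqref{along} holds for all indices below $n$. Then \eqref{chain} gives $|\partial^j\zeta_m|\le C\mu_{m+1}^j$ for $m\le n-p$. It follows that $|\partial^jB_n|\le C\delta_n\eta_n\nu_n\mu_n^{j-1}$. By \eqref{delta}, this closes the induction when $n_0$ is large.

Put $\kappa_n=\Omega_1(\Theta_n)^2$. By \eqref{chain} and \eqref{identity},
$$\tfrac12\mu_n^{-2}\partial^2[\Phi(\Theta_n)]=\kappa_{n+1}-\kappa_n+O(n^{-2}),$$
with $\omega_1^2$ in place of $\kappa_{n+1}$ when $n=N$. Summing over $n$, we obtain
\begin{equation}\label{telescope}
\tfrac12D^2U_N\,S_N^\omega\cdot S_N^\omega=\omega_1^2-\kappa_{n_0}+O(1/n_0)\quad\text{on }\R^d.
\end{equation}
We fix $n_0$ so large that the last term is at most $1/8$ in absolute value.

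\smallskip
\noindent{\bf Step 4.} \emph{The limit.} For $\eps>0$ define
$$\sigma=\eps S,\qquad\sigma_N^+=\eps S_N^{(1,0)},\qquad\sigma_N^-=\eps S_N^{(0,1)},\qquad w_N=4\eps^{-2}U_N+t(4\kappa_{n_0}-2).$$
Let $w=\lim w_N\in C^{1,\theta}$ and $f_N^\pm=\partial_tw_N+\frac12D^2w_N\,\sigma_N^\pm\cdot\sigma_N^\pm$. By \eqref{telescope},
$$|f_N^\pm\mp2|\le\tfrac12+CT\eps^2\|D^2\kappa_{n_0}\|_\infty.$$
Fix $\eps$ so small that the right-hand side is at most one. Then $f_N^+\ge1$ and $f_N^-\le-1$ everywhere, for all $N$.

Given $f$, let $\pi_N=(f-f_N^-)/(f_N^+-f_N^-)$, which takes values in $[0,1]$, and let
$$a_N=\pi_N\,\sigma_N^+(\sigma_N^+)^T+(1-\pi_N)\,\sigma_N^-(\sigma_N^-)^T.$$
The matrices $a_N$ are continuous and non-negative, they converge uniformly to $\sigma\sigma^T$, and
$$\partial_tw_N+\tfrac12\Tr(a_ND^2w_N)=f$$
holds classically. Stability of viscosity solutions gives (1).

A martingale problem with bounded continuous coefficients has a solution from every $(s,x)$ \cite[Theorem 6.1.7]{SV}. Take one for each $a_N$. Under it, $w_N(t,X_t)-\int_s^tf(r,X_r)\,dr$ is a martingale. These laws are tight. By uniform convergence, any limit solves the martingale problem for $L$ and makes $w(t,X_t)-\int_s^tf(r,X_r)\,dr$ a martingale. Under the limit law, $W=\eps^{-1}e_0\cdot(X-x)$ is a Brownian motion, and the martingale $X-x-\int_s^\cdot\sigma(X)\,dW$ has zero quadratic variation. Augmenting the filtration gives (2). \hfill$\square$

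\subsection{Verification above the critical line}

\begin{Theorem}\label{positive}
Let $d,d'$ be arbitrary, let $\sigma\in C^\alpha$, and assume $2\alpha+\theta>1$.
\begin{enumerate}
\item A viscosity super-solution $v\in C^{1,\theta}$ of \eqref{pde} belongs to $\V^+$ for every selection, and dominates every viscosity sub-solution. The symmetric statement holds for sub-solutions in $C^{1,\theta}$.
\item If \eqref{pde} has a viscosity solution $v\in C^{1,\theta}$, then comparison holds. For every selection, $v$ is the value of the game and the hitting times of $\{v=l\}$ and $\{v=u\}$ are optimal.
\end{enumerate}
\end{Theorem}

We need two lemmas, both under the assumptions of the theorem. In them, $v\in C^{1,\theta}$ satisfies $-v_t-Lv\ge0$ in the viscosity sense on an open set $O\subset(0,T)\times\R^d$, and $K\subset O$ is compact. We denote by $\omega_b$ the modulus of continuity of $b$.

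The first lemma approximates small translates of $v$ by smooth functions, on a set where $v_x$ is almost constant.

\begin{Lemma}\label{smooth}
There are $C$ and $\lambda_0\in(0,1]$ with the following property. Let $0<\lambda\le\lambda_0$, $0<r\le R\le\lambda^{1/\theta}$, $|h|\le R$ and $q\in\R^d$. Then there is a smooth $\varphi$ such that, on $K_q=K\cap\{|v_x-q|\le2\lambda\}$,
$$|\varphi(t,x)-v(t,x+h)|\le Cr\lambda,\qquad\varphi_t+L\varphi\le\mathcal E:=C\Big(\frac{\lambda R^{2\alpha}}r+\omega_b(CR)\Big).$$
\end{Lemma}

\begin{proof}
We may assume $K_q\ne\emptyset$. Put $\eps=r/\lambda$. Choose $0<\delta\le r\lambda$ so that a time shift of at most $2\delta$ changes $v$, $v_x$ and $\sigma$ by at most $r\lambda$, $\lambda$ and $R^\alpha$, respectively. Define
$$V(t,x)=\min_{(t',y)\in[0,T]\times\R^d}\Big\{v(t',y)+q\cdot(x-y)+\frac{|x-y|^2}{2\eps}+\Lambda|t-t'|^2\Big\},$$
with $\Lambda$ so large that minimizers satisfy $|t-t'|\le\delta$ for $t\in[0,T]$.

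Fix $(\bar t,\bar x)\in K_q$. Let $(t,x)$ lie in the ball $\mathcal B$ of radius $\delta$ around $(\bar t,\bar x+h)$, and let $(t',y)$ be a minimizer. For small $\lambda_0$ we have $t\in(0,T)$. Since $R^\theta\le\lambda$,
\begin{equation}\label{gradient}
|v_x(t',y')-q|\le C(\lambda+|y'-x|^\theta)\quad\text{for all }y'.
\end{equation}
The first order condition is $x-y=\eps(v_x(t',y)-q)$. It gives
$$|x-y|/r\le C\big(1+(|x-y|/r)^\theta\big),$$
and so $|x-y|\le Cr$. Thus $(t',y)$ is within $CR$ of $(\bar t,\bar x)$, and lies in $O$ if $\lambda_0$ is small. Integrating \eqref{gradient} from $x$ to $y$ gives $v(t',x)-Cr\lambda\le V(t,x)\le v(t,x)$. Hence
\begin{equation}\label{close}
|V-v(\bar t,\bar x+h)|\le Cr\lambda\quad\text{on }\mathcal B.
\end{equation}

The function $V$ is semi-concave. By Alexandrov's theorem it has a second order expansion at almost every $(t,x)\in\mathcal B$. At such a point $V_{xx}\le I/\eps$ and $V_x=q+(x-y)/\eps=v_x(t',y)$. Let $M=(I-\eps V_{xx}/2)^{-1}$. For small $(s,\eta)$, the definition of $V$ gives
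\begin{align*}
v(t'+s,y+\eta)\ge{}&V(t+s,x+M\eta)-q\cdot(x-y+M\eta-\eta)\\
&-\frac{|x-y+M\eta-\eta|^2}{2\eps}-\Lambda|t-t'|^2,
\end{align*}
with equality at $(0,0)$. The super-solution property therefore yields
$$V_t+b(t',y)\cdot V_x+\tfrac12\Tr\big(\sigma\sigma^T(t',y)\Gamma\big)\le0,$$
where $\Gamma\eta\cdot\eta=V_{xx}M\eta\cdot M\eta-|M\eta-\eta|^2/\eps$. The concave function $\xi\mapsto V_{xx}\xi\cdot\xi-2|\xi-\eta|^2/\eps$ is maximal at $\xi=M\eta$, so
$$V_{xx}\xi\cdot\xi\le\Gamma\eta\cdot\eta+2|\xi-\eta|^2/\eps\quad\text{for all }\xi,\eta.$$
Apply this to corresponding columns of $\sigma(\bar t,\bar x)$ and $\sigma(t',y)$, which differ by at most $CR^\alpha$. We get
$$V_t+b(\bar t,\bar x)\cdot V_x+\tfrac12\Tr\big(\sigma\sigma^T(\bar t,\bar x)V_{xx}\big)\le\mathcal E\quad\text{a.e. on }\mathcal B.$$
The singular part of the Hessian of $V$ is non-positive, so this inequality also holds in distributions. Mollify $V$ at scale $\delta$, and let $\varphi(t,x)$ be the result evaluated at $(t,x+h)$. Together with \eqref{close}, this proves both claims at $(\bar t,\bar x)$.
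\end{proof}

Along a path, we pay an error of order $r\lambda$ each time $v_x$ moves by $\lambda$. To count these moves, we use the translates in Lemma \ref{smooth}: they show that a difference quotient of $v$ is nearly a difference of two super-martingales.

\begin{Lemma}\label{super}
Let $X$ be any weak solution of \eqref{sde}. Let $\tau\le\tau'$ be stopping times such that, on $\{\tau<\tau'\}$, we have $(t,X_t)\in K$ for $\tau\le t\le\tau'$. Then $\E v(\tau',X_{\tau'})\le\E v(\tau,X_\tau)$.
\end{Lemma}

\begin{proof}
{\bf Step 1.} \emph{A random grid.} Let $Y_t=v_x(t,X_t)$. The \emph{$\lambda$-grid} is given by
$$\tau_0=\tau,\qquad\tau_{k+1}=\tau'\wedge\inf\{t\ge\tau_k:|Y_t-Y_{\tau_k}|=\lambda\}.$$
Let $n(\lambda)=\#\{k\ge0:\tau_k<\tau'\}$ and $N(\lambda)=\E n(\lambda)$. Write $\Delta_k$ for increments over $[\tau_k,\tau_{k+1}]$. For $k<n(\lambda)-1$ we have $|\Delta_kY|=\lambda$, so uniform continuity of $v_x$ gives $\tau_{k+1}-\tau_k+|\Delta_kX|^2\ge c(\lambda)>0$. The sum over $k$ of the left-hand sides has finite expectation, because $b$ and $\sigma$ are bounded. Hence $N(\lambda)<\infty$.

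Take $\lambda\le\lambda_0$, $R=c_0\lambda^{1/\theta}$ and $r=\gamma R$. Here $\gamma\in(0,1]$ is a parameter. The constant $c_0\in(0,1]$ is fixed so that the vector of coordinate difference quotients of $v$ with step $R$ is within $\lambda/4$ of $v_x$. Since $2\alpha+\theta>1$,
\begin{equation}\label{small}
\mathcal E\le C\gamma^{-1}\lambda^{(2\alpha+\theta-1)/\theta}+C\omega_b(CR)\longrightarrow0\quad\text{as }\lambda\to0,\text{ for fixed }\gamma.
\end{equation}

For $|h|\le R$ put $v_k^h=v(\tau_k,X_{\tau_k}+h)$ and $D_k^h=\E[v_{k+1}^h-v_k^h\,|\,\F_{\tau_k}]$. Choose $q$ within $\lambda$ of $Y_{\tau_k}$, measurably, from a fixed finite set. On $\{\tau_k<\tau'\}$ the path stays in $K_q$ during $[\tau_k,\tau_{k+1}]$. Lemma \ref{smooth} and It\^o's formula give
$$D_k^h\le A_k:=Cr\lambda1_{\{\tau_k<\tau'\}}+\mathcal E\,\E[\tau_{k+1}-\tau_k\,|\,\F_{\tau_k}].$$
Summing with $h=0$, we find
\begin{equation}\label{defect}
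\E v(\tau',X_{\tau'})-\E v(\tau,X_\tau)\le C\gamma\lambda^{1+1/\theta}N(\lambda)+\mathcal ET.
\end{equation}
Moreover, $|D_k^h|\le2A_k-D_k^h$, and the expectations of the $D_k^h$ telescope. As $v$ is bounded,
\begin{equation}\label{variation}
\E\sum_k|D_k^h|\le C\big(\gamma R\lambda N(\lambda)+\mathcal E+1\big).
\end{equation}

\noindent{\bf Step 2.} \emph{A recursion for $N$.} Let $Q_k\in\R^d$ have components $(v_k^{Re_i}-v_k^0)/R$, where $e_i$ are the coordinate vectors. Then $|Q_k-Y_{\tau_k}|\le\lambda/4$, so $|Q_{k+1}-Q_k|\ge\lambda/2$ for $k<n(\lambda)-1$.

Fix $m\ge2$. Let $y_k$ be the value of $Y$ at the last point of the $m\lambda$-grid which does not exceed $\tau_k$. It is $\F_{\tau_k}$-measurable, and both $Q_k$ and $Q_{k+1}$ are within $2m\lambda$ of it. The indices $k<n(\lambda)$ split into at most $n(m\lambda)$ consecutive runs on which $y_k$ is constant. In the identity
$$|Q_{k+1}-Q_k|^2=|Q_{k+1}-y_k|^2-|Q_k-y_k|^2-2(Q_k-y_k)\cdot(Q_{k+1}-Q_k),$$
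the first two terms on the right telescope over each run, to at most $4m^2\lambda^2$. Sum over $k$, take expectations, and condition the last term on $\F_{\tau_k}$. This is justified because the terms are bounded, they vanish for $k\ge n(\lambda)$, and $N(\lambda)<\infty$. By \eqref{variation},
$$\frac{\lambda^2}4\big(N(\lambda)-1\big)\le4m^2\lambda^2N(m\lambda)+\frac{Cm\lambda}R\big(\gamma R\lambda N(\lambda)+\mathcal E+1\big).$$
In terms of $G(\lambda)=\lambda^{1+1/\theta}N(\lambda)$, this gives
$$G(\lambda)\le16m^{1-1/\theta}G(m\lambda)+C_1m\gamma\,G(\lambda)+C_1m(\mathcal E+1),$$
where $C_1\ge1$ does not depend on $m,\gamma,\lambda$.

\smallskip
\noindent{\bf Step 3.} \emph{Conclusion.} Since $\theta<1$, we can choose $m$ with $16m^{1-1/\theta}\le\frac14$. Take $\gamma=1/(2C_1m)$. By \eqref{small}, there is $\lambda_1>0$ such that
$$G(\lambda)\le\tfrac12G(m\lambda)+4C_1m\quad\text{for }\lambda\le\lambda_1.$$
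Hence $G$ is bounded along the sequence $\lambda_1m^{-j}$. The function $G$ does not depend on $\gamma$, so we may now use \eqref{defect} with an arbitrary $\gamma$. Let $\lambda\to0$ along this sequence, and then let $\gamma\to0$.
\end{proof}

\noindent\emph{Proof of Theorem \ref{positive}.} Part (2) follows from part (1) and \cite[Theorem 2.2]{BS}. By symmetry, it is enough to treat a super-solution $v\in C^{1,\theta}$.

\smallskip
\noindent{\bf Step 1.} \emph{The stochastic super-solution property.} We have $v\ge l$ at the points which admit a test function from below. These are dense, so $v\ge l$ everywhere. On $O=\{v<u,\ 0<t<T\}$ we have $-v_t-Lv\ge0$ in the viscosity sense.

Let $X$ be any weak solution, let $\tau_1\le\tau_2$ be stopping times, and let $A\in\F_{\tau_1}$. Let $\bar\tau$ be the minimum of $\tau_2$ and the first visit to $\{v\ge u\}$ from $\tau_1$ on. Put
$$K_j=\{j^{-1}\le t\le T-j^{-1},\ |x|\le j,\ v\le u-j^{-1}\},\qquad\tau=(\tau_1\vee j^{-1})\wedge\bar\tau.$$
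On $A$, let $\tau'$ be the minimum of $\bar\tau$ and the first exit from $K_j$ from $\tau$ on. Off $A$, let $\tau'=\tau$. As $j\to\infty$, we have $\tau\to\tau_1$, and $\tau'\to\bar\tau$ on $A$. Lemma \ref{super} and bounded convergence give
$$\E[1_Av(\bar\tau,X_{\bar\tau})]\le\E[1_Av(\tau_1,X_{\tau_1})].$$
Thus $v\in\V^+$ for every selection.

\smallskip
\noindent{\bf Step 2.} \emph{Comparison.} This step is a standard regularization argument, in the spirit of \cite{Sw}. Let $z$ be a viscosity sub-solution, and suppose that $z(s,x)>v(s,x)+2\eps$ for some $\eps>0$. Then $s<T$. For $\xi\in\R^{1+d}$ let
$$z^\delta(\xi)=\max_{\xi'\in[0,T]\times\R^d}\Big\{z(\xi')-\frac{|\xi-\xi'|^2}{2\delta}\Big\},$$
and let $\pi(\xi)$ be a Borel choice of maximizer. On $[0,T]\times\R^d$ we have $|\pi(\xi)-\xi|\le C\sqrt\delta$. Put $T_\delta=T-2C\sqrt\delta$ and
$$\mathcal U_\delta=\{0\le t\le T_\delta,\ z^\delta\ge v+2\eps\}.$$
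For $\xi\in\mathcal U_\delta$, a paraboloid touches $z$ from above at $\pi=\pi(\xi)$. Therefore
$$u(\pi)\ge z(\pi)\ge v(\xi)+2\eps\ge l(\xi)+2\eps.$$
For small $\delta$ it follows that $v(\xi)\le u(\xi)-\eps$ and $z(\pi)>l(\pi)$. A second order expansion of $z^\delta$ at $\xi$ provides a test function for $z$ at $\pi$. Since $z^\delta_{xx}\ge-I/\delta$, we obtain
$$z_t^\delta+b(\pi)\cdot z_x^\delta+\tfrac12\Tr\big[(\sigma\sigma^T(\pi)+\delta^2I)z_{xx}^\delta\big]\ge-d\delta\quad\text{a.e. on }\mathcal U_\delta.$$

These coefficients are bounded, Borel and uniformly elliptic. By \cite[Theorems 2.6.1 and 2.3.4]{Kr}, their martingale problem has a solution $X^\delta$ starting from $(s,x)$, and $(t,X_t^\delta)$ spends zero time in any given Lebesgue null set. Let $\tau_\delta$ be the minimum of $T_\delta$ and the first time at which $z^\delta\le v+2\eps$. Up to $\tau_\delta$ the path stays in $\mathcal U_\delta$. Apply It\^o's formula to mollifications of $z^\delta$. Their first derivatives are bounded, their Hessians are bounded below, and both converge almost everywhere. Fatou's lemma gives
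$$z(s,x)\le z^\delta(s,x)\le\E z^\delta(\tau_\delta,X_{\tau_\delta}^\delta)+dT\delta.$$
By semi-continuity and the terminal conditions, $(z^\delta-v)^+(T_\delta,\cdot)\to0$ locally uniformly. The laws of $X^\delta$ are tight, so
$$z(s,x)\le\E v(\tau_\delta,X_{\tau_\delta}^\delta)+2\eps+o(1).$$

Let $(X,\tau)$ be a limit in law of $(X^\delta,\tau_\delta)$ along a subsequence. The coefficients converge uniformly, so $X$ solves the martingale problem for $L$ in the filtration generated by $(X_t,\tau\wedge t)$. After augmentation and extension of the probability space, $X$ is a weak solution of \eqref{sde} and $\tau$ is a stopping time. The closed condition that $v\le u-\eps$ along the path on $[s,\tau]$ passes to the limit. Step 1 then gives $\E v(\tau,X_\tau)\le v(s,x)$. Hence $z(s,x)\le v(s,x)+2\eps$, a contradiction. \hfill$\square$

\section{Optimal stopping and the critical line}\label{single}

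None of the results needs a second player. Optimal stopping corresponds to taking for $u$ a constant larger than all the functions involved, so Theorem \ref{positive} applies to it. In Theorem \ref{game}, the functions $v_A$ also solve $\min\{-v_t-Lv,v-l\}=0$, and each is the value of the stopping problem for its own selection. For the selection with $f=\frac12$, the reward $l(t,X_t)$ has drift one, so stopping before $T$ is never optimal.

It remains to see that verification can fail when $2\alpha+\theta=1$. For this, the mechanism of Girsanov \cite{Gi} is enough. Let $d=1$ and $b=0$. Choose an even, $2\pi$-periodic $C^1$ function $\psi$, smooth off $2\pi\mathbb Z$, such that
\begin{gather*}
\psi=\cos\ \text{ on }[1,\pi],\qquad\psi>0>\psi''\ \text{ on }(0,1],\\
\psi(x)=\psi(0)-|x|^{2-2\alpha}\ \text{ near }0.
\end{gather*}
This is possible because $|x|^{-2\alpha}$ is integrable near zero: one prescribes $\psi''$ on $(0,1]$ with integral $-\sin1$. Let $\sigma=(-2\psi/\psi'')^{1/2}$, understood as $\sqrt2$ on $[1,2\pi-1]$ and as $0$ at the origin, and extended periodically. Then $\sigma\in C^\alpha$ and $v=e^t\psi\in C^{1,\theta}$.

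The equation $v_t+Lv=0$ holds classically off $2\pi\mathbb Z$. On $2\pi\mathbb Z$ there is no test function from below, and test functions from above satisfy $-\varphi_t-L\varphi\le-v_t<0$. So $v$ solves \eqref{pde} with $g=v(T,\cdot)$ and constant obstacles $l<\min v$, $u>\max v$. However, $X\equiv0$ solves \eqref{sde} from $(s,0)$, and for it the value is $e^T\psi(0)$. This differs from $v(s,0)$ when $s<T$.

Together with Theorems \ref{game} and \ref{positive}, this shows that $C^{1,\theta}$ viscosity solutions can always be verified for $C^\alpha$ volatilities exactly when $2\alpha+\theta>1$. We do not know whether the stronger failure in Theorem \ref{example} can occur on the critical line, or in a dimension independent of $\alpha$.

\begin{thebibliography}{99}

\bibitem{BS} E. Bayraktar and M. S\^{\i}rbu, \emph{Stochastic Perron's method and verification without smoothness using viscosity comparison: obstacle problems and Dynkin games}, Proc. Amer. Math. Soc. \textbf{142} (2014), 1399--1412.

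\bibitem{CIL} M. G. Crandall, H. Ishii and P.-L. Lions, \emph{User's guide to viscosity solutions of second order partial differential equations}, Bull. Amer. Math. Soc. \textbf{27} (1992), 1--67.

\bibitem{DS} C. De Lellis and L. Sz\'ekelyhidi, Jr., \emph{Dissipative continuous Euler flows}, Invent. Math. \textbf{193} (2013), 377--407.

\bibitem{Ev} L. C. Evans, \emph{Some min-max methods for the Hamilton--Jacobi equation}, Indiana Univ. Math. J. \textbf{33} (1984), 31--50.

\bibitem{Fr} H. Frankowska, \emph{On the single valuedness of Hamilton--Jacobi operators}, Nonlinear Anal. \textbf{10} (1986), 1477--1483.

\bibitem{Gi} I. V. Girsanov, \emph{An example of non-uniqueness of the solution of the stochastic equation of K. It\^o}, Theory Probab. Appl. \textbf{7} (1962), 325--331.

\bibitem{GR} F. Gozzi and F. Russo, \emph{Verification theorems for stochastic optimal control problems via a time dependent Fukushima--Dirichlet decomposition}, Stochastic Process. Appl. \textbf{116} (2006), 1530--1562.

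\bibitem{IL} H. Ishii and P.-L. Lions, \emph{Viscosity solutions of fully nonlinear second-order elliptic partial differential equations}, J. Differential Equations \textbf{83} (1990), 26--78.

\bibitem{Kr} N. V. Krylov, \emph{Controlled diffusion processes}, Springer, 1980.

\bibitem{Nad} N. Nadirashvili, \emph{Nonuniqueness in the martingale problem and the Dirichlet problem for uniformly elliptic operators}, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) \textbf{24} (1997), 537--549.

\bibitem{Nash} J. Nash, \emph{$C^1$ isometric imbeddings}, Ann. of Math. \textbf{60} (1954), 383--396.

\bibitem{Saf} M. V. Safonov, \emph{Nonuniqueness for second-order elliptic equations with measurable coefficients}, SIAM J. Math. Anal. \textbf{30} (1999), 879--895.

\bibitem{SV} D. W. Stroock and S. R. S. Varadhan, \emph{Multidimensional diffusion processes}, Springer, 1979.

\bibitem{Sw} A. \'Swi\c{e}ch, \emph{Another approach to the existence of value functions of stochastic differential games}, J. Math. Anal. Appl. \textbf{204} (1996), 884--897.

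\bibitem{TY} H. V. Tran and Y. Yu, \emph{Pathological viscosity solutions of Hamilton--Jacobi equations}, arXiv:2610.05736 (2026).

\end{thebibliography}

\end{document}
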